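# A SHORT PROOF OF THE MEASUREMENT BOUND FOR COMPRESSIVE SENSING WITH SIDE INFORMATION, WITH A CORRECTED CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song, Mota, Deligiannis and Rodrigues stated a bound on the number of noiseless Gaussian measurements needed by $\ell_1$-$\ell_1$ minimization when side information also sets the variances of the measurement matrix. As printed, the bound is false. Its coefficient $7/10$ appears to be a slip for $7/5$, and no coefficient below $1$ is valid. We give a short, self-contained proof of the corrected statement, with the smaller coefficient $1+2e^{-2}<1.28$ and a success probability larger than the one originally claimed. The proof needs neither Gordon's theorem nor concentration of measure. Its only geometric ingredient is the formula for the area of a planar convex set.

***Index Terms*—** Compressive Sensing, side information, $\ell_1$-$\ell_1$ minimization, statistical dimension

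## 1. INTRODUCTION

Compressive Sensing (CS) [1, 2] recovers a sparse vector from few linear measurements. Fewer still may suffice if a similar vector, the side information, is known in advance. Mota et al. [3] quantified the gain when only the decoder uses this vector. Song et al. let the encoder use it too, with Basis Pursuit as the decoder in [4] and $\ell_1$-$\ell_1$ minimization in [5]. This note concerns the main result of [5], its Proposition 1.

The only argument we know for that result is the outline in [5], which follows [3]. It invokes Corollary 3.3 of [6], and hence Gordon's comparison theorem [7] and Gaussian concentration. It then bounds a Gaussian width by a sum of $Q$-function expressions, whose final estimate is asserted without derivation. Candès and Recht [8] avoid Gordon's theorem in standard CS, but obtain $\ln n$ where a logarithm of a ratio is needed here.

We simplify both stages. Gordon's theorem is replaced by a telescoping sum over the rows of the matrix, and the $Q$-function estimates by one line of calculus. The printed statement cannot be proved, because it has counterexamples (Section 4). We prove it with one coefficient corrected and with no added hypotheses (Section 3).

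**Problem statement.** Let $\mathbf{x}^\star\in\mathbb{R}^n$ be the signal and $\mathbf{w}\in\mathbb{R}^n$ the side information. Given $\mathbf{y}=\mathbf{A}\mathbf{x}^\star$, with $\mathbf{A}\in\mathbb{R}^{m\times n}$, the decoder solves

$$\underset{\mathbf{x}}{\text{minimize}}\quad \|\mathbf{x}\|_1+\|\mathbf{x}-\mathbf{w}\|_1\qquad\text{subject to}\quad \mathbf{A}\mathbf{x}=\mathbf{y}. \tag{1}$$

We ask how large $m$ must be for $\mathbf{x}^\star$ to be the unique solution.

## 2. BACKGROUND

Let $s$ be the number of nonzero entries of $\mathbf{x}^\star$. As in [3, 5], set

$$\begin{aligned}
\overline h&:=|\{i: x_i^\star>\max(0,w_i)\ \text{ or }\ x_i^\star<\min(0,w_i)\}|,\\
c&:=|\{i: x_i^\star=w_i\neq0\}|,\\
\xi&:=|\{i: x_i^\star=0\neq w_i\}|-c,
\end{aligned}$$

and write $k:=s+\xi/2$. For i.i.d. Gaussian matrices, the sufficient condition of [3, Theorem 1] is

$$m\ge 2\overline h\ln(n/k)+\tfrac75k+1, \tag{2}$$

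assuming $\overline h>0$ and $x_i^\star=w_i=0$ for some $i$. In [3, Theorem 3], the middle term is written as $7/10$ times a count equal to $2k$. This is probably why $\frac7{10}k$ appears in [5], both in its quotation of (2) and in its own bound.

We use one classical fact [9, Ch. 1]. Let $K\subset\mathbb{R}^2$ be a compact convex set containing the origin, and let $\mathbf{e}_\theta=(\cos\theta,\sin\theta)$. Its radial function $\rho(\theta)=\max\{t\ge0:t\mathbf{e}_\theta\in K\}$ and its support function $H(\theta)=\max_{\mathbf{p}\in K}\langle\mathbf{p},\mathbf{e}_\theta\rangle$, which is Lipschitz, satisfy

$$\int_0^{2\pi}\rho^2\,d\theta=2\,\mathrm{area}(K)=\int_0^{2\pi}\big(H^2-H'^2\big)\,d\theta. \tag{3}$$

The first equality is integration in polar coordinates. For the second, suppose that $H$ is smooth and $H+H''>0$. The boundary is then the curve $H\mathbf{e}_\theta+H'\mathbf{e}_\theta'$, with velocity $(H+H'')\mathbf{e}_\theta'$. Hence twice the area is $\int H(H+H'')$, and one integrates by parts. The general case follows by mollifying $H$ and adding a small positive constant, since these approximations converge uniformly and their derivatives converge in $L^2$.

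## 3. RECOVERY WITH SIDE INFORMATION AT THE ENCODER AND DECODER

### 3.1. Measurement Design

Fix $\varepsilon\in(0,1]$. In the design of [5], the rows of $\mathbf{A}$ are independent $\mathcal N(\mathbf 0,\mathbf\Sigma)$ vectors, where

$$\mathbf\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_i=\begin{cases}1&\text{if }w_i\ne0,\\ \varepsilon&\text{if }w_i=0.\end{cases} \tag{4}$$

The bound involves two further counts,

$$r:=|\{i:x_i^\star\ne0=w_i\}|,\qquad v:=|\{i:x_i^\star=0\ne w_i\}|+c.$$

Let $z:=|\{i:x_i^\star=w_i=0\}|$. Since $\xi=v-2c$ and $n=(s-c)+v+z$, we have

$$k=(s-c)+\tfrac v2,\qquad n-k=z+\tfrac v2. \tag{5}$$

In particular, $0<k\le n$ unless $\mathbf{x}^\star=\mathbf{w}=\mathbf 0$.

### 3.2. The Bound

Define

$$M(\kappa):=2\big(\varepsilon\overline h+(1-\varepsilon)r\big)\ln\frac nk+\kappa k+\frac{1-\sqrt\varepsilon}{2}\,v .$$

Proposition 1 of [5] asserts that, if $r,v>0$ and $m\ge M(7/10)+1$, then recovery succeeds with probability at least

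$$p_m:=1-\exp\Big(-\tfrac12\big(\sqrt m-\sqrt{m-1}\big)^2\Big).$$

**Proposition 1.** *Let $\mathbf{x}^\star,\mathbf{w}\in\mathbb{R}^n$ be not both zero, let $\mathbf{A}$ be drawn as in* (4)*, and put $M:=M(1+2e^{-2})$. For every $m\ge1$, the signal $\mathbf{x}^\star$ is the unique solution of* (1) *with probability at least $1-M/m$. This probability exceeds $p_m$ whenever $m\ge M+1$, and in particular whenever*

$$m\ \ge\ 2\big(\varepsilon\overline h+(1-\varepsilon)r\big)\ln\Big(\frac{n}{s+\xi/2}\Big)+\frac75\Big(s+\frac\xi2\Big)+\frac{1-\sqrt\varepsilon}{2}\,v+1. \tag{6}$$

**Remark 1.** Condition (6) is the corrected bound of [5], and it reduces to (2) at $\varepsilon=1$. The assumptions $r>0$ and $v>0$ are not needed.

**Remark 2.** The value $p_m$ is of order $1/m$, whereas $1-M/m$ tends to $1$ as $m/M$ grows. Our argument does not by itself give the exponential tails of Gordon's theorem. If those are wanted, estimate (10) below can be used as the bound on the squared Gaussian width in [6, Corollary 3.3].

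**Remark 3.** The rescaling and the choice of $\tau$ below come from [5], which builds on [3, 6]. Bounding a cone through the distance to a scaled subdifferential is the method of [6, 10, 11]. The inequality in Lemma 1 is not new in substance, since it also follows from the conic Crofton formula [11, 12]. Gaussian images of convex sets go back to Sudakov and Tsirelson (see [12]), and rotating a pair of Gaussian vectors is a device of Maurey and Pisier [13]. What we have not found elsewhere is the direct derivation of Lemma 1 from (3).

### 3.3. Proof of Proposition 1

Throughout, $\mathbf{g}\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\|\cdot\|$ is the Euclidean norm.

**Lemma 1.** *Let $T\subset\mathbb{R}^n$ be nonempty, and let $C=\{\mathbf{u}:\langle\mathbf{p},\mathbf{u}\rangle\le0\text{ for all }\mathbf{p}\in T\}$. If $\mathbf{G}\in\mathbb{R}^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, then*

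$$\mathbb{P}\big(C\cap\ker\mathbf{G}\ne\{\mathbf 0\}\big)\le\frac1m\,\mathbb{E}\,\mathrm{dist}(\mathbf{g},T)^2 .$$

*Proof.* For a closed convex cone $B$, let $B_1$ be its intersection with the closed unit ball. Put $\delta(B):=\mathbb{E}\big(\max_{\mathbf{u}\in B_1}\langle\mathbf{g},\mathbf{u}\rangle\big)^2$, the statistical dimension of $B$ [11]. Let $\mathbf{a}$ be an independent copy of $\mathbf{g}$. We claim that

$$\mathbb{P}\big(B\cap\mathbf{a}^\perp\ne\{\mathbf 0\}\big)\le\delta(B)-\mathbb{E}\,\delta(B\cap\mathbf{a}^\perp). \tag{7}$$

Apply (3) to the planar set

$$K=\big\{(\langle\mathbf{g},\mathbf{u}\rangle,\langle\mathbf{a},\mathbf{u}\rangle):\mathbf{u}\in B_1\big\}.$$

Here $\rho$, $H$ and $|H'|$ are at most $\|\mathbf{g}\|+\|\mathbf{a}\|$. Rotating $K$ amounts to rotating the pair $(\mathbf{g},\mathbf{a})$, so the law of $K$ is rotation invariant. By Fubini's theorem, $H'(0)$ therefore exists almost surely, and taking expectations in (3) gives

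$$\mathbb{E}H'(0)^2=\mathbb{E}H(0)^2-\mathbb{E}\rho(0)^2=\delta(B)-\mathbb{E}\,\delta(B\cap\mathbf{a}^\perp).$$

The last equality holds because $H(0)$ and $\rho(0)$ are the maxima of $\langle\mathbf{g},\cdot\rangle$ over $B_1$ and $B_1\cap\mathbf{a}^\perp$, respectively.

Now fix $\mathbf{g}$ with $B\cap\mathbf{g}^\perp\ne\{\mathbf 0\}$. Some *unit* vector $\mathbf{u}$, independent of $\mathbf{a}$, maximizes $\langle\mathbf{g},\cdot\rangle$ over $B_1$. Indeed, if the maximum is positive, every maximizer has norm one. If it is zero, any unit vector in $B\cap\mathbf{g}^\perp$ will do. Then

$$H(\theta)\ge\langle\mathbf{g},\mathbf{u}\rangle\cos\theta+\langle\mathbf{a},\mathbf{u}\rangle\sin\theta,$$

with equality at $\theta=0$. So $H'(0)$, when it exists, equals $\langle\mathbf{a},\mathbf{u}\rangle$, whose mean square over $\mathbf{a}$ is $1$. Thus $\mathbb{E}H'(0)^2\ge\mathbb{P}(B\cap\mathbf{g}^\perp\ne\{\mathbf 0\})$, which proves (7).

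Let $C^{(j)}$ be the part of $C$ orthogonal to the first $j$ rows of $\mathbf{G}$. Apply (7) to $B=C^{(j-1)}$, conditionally on the first $j-1$ rows, and sum over $j$. The cones decrease and the right-hand sides telescope, so

$$m\,\mathbb{P}\big(C^{(m)}\ne\{\mathbf 0\}\big)\le\sum_{j=1}^m\mathbb{P}\big(C^{(j)}\ne\{\mathbf 0\}\big)\le\delta(C).$$

Finally, $\langle\mathbf{g},\mathbf{u}\rangle\le\langle\mathbf{g}-\mathbf{p},\mathbf{u}\rangle\le\|\mathbf{g}-\mathbf{p}\|$ for all $\mathbf{u}\in C_1$ and $\mathbf{p}\in T$. Hence $\delta(C)\le\mathbb{E}\,\mathrm{dist}(\mathbf{g},T)^2$. ∎

**Reduction to a box.** Let $S_i$ be the subdifferential of $x\mapsto\frac12(|x|+|x-w_i|)$ at $x_i^\star$. Set

$$\tau:=\sqrt{2\ln(n/k)},\qquad t_i:=\tau\sqrt{\varepsilon/\sigma_i},\qquad T:=t_1S_1\times\dots\times t_nS_n .$$

The matrix $\mathbf{G}=\mathbf{A}\mathbf\Sigma^{-1/2}$ has i.i.d. $\mathcal N(0,1)$ entries. Suppose that some feasible $\mathbf{x}\ne\mathbf{x}^\star$ has an objective value in (1) no larger than that of $\mathbf{x}^\star$. Then $\mathbf{u}=\mathbf\Sigma^{1/2}(\mathbf{x}-\mathbf{x}^\star)$ is a nonzero vector in $\ker\mathbf{G}$. For every $\mathbf{p}=(t_iq_i)_i\in T$, with $q_i\in S_i$, the subgradient inequality gives

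$$\langle\mathbf{p},\mathbf{u}\rangle=\tau\sqrt\varepsilon\sum_iq_i(x_i-x_i^\star)\le0 .$$

By Lemma 1, recovery fails with probability at most $D/m$, where

$$D:=\mathbb{E}\,\mathrm{dist}(\mathbf{g},T)^2=\sum_i\mathbb{E}\,\mathrm{dist}(g_i,t_iS_i)^2 .$$

**Distance to the box.** Put $\psi(t):=\mathbb{E}\max(g_1-t,0)^2$. The function $\frac12(|x|+|x-w_i|)$ is constant on the closed segment joining $0$ and $w_i$, and has slope $\pm1$ outside it. The terms of $D$ are therefore as follows.

| Position of $x_i^\star$ | Number of indices | $S_i$ | $\mathbb{E}\,\mathrm{dist}(g_i,t_iS_i)^2$ |
|---|---|---|---|
| strictly inside the segment | $s-c-\overline h$ | $\{0\}$ | $1$ |
| outside it, $w_i=0$ | $r$ | $\{1\}$ or $\{-1\}$ | $1+\tau^2$ |
| outside it, $w_i\ne0$ | $\overline h-r$ | $\{1\}$ or $\{-1\}$ | $1+\varepsilon\tau^2$ |
| at an endpoint, $w_i\ne0$ | $v$ | $[0,1]$ or $[-1,0]$ | $\frac12+\psi(\sqrt\varepsilon\,\tau)$ |
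| $x_i^\star=w_i=0$ | $z$ | $[-1,1]$ | $2\psi(\tau)$ |

Since $\psi$ is convex and nonnegative with $\psi(0)=\frac12$, we have $\psi(\sqrt\varepsilon\,\tau)\le\frac{1-\sqrt\varepsilon}2+\psi(\tau)$. Summing the table and using (5),

$$D\le k+\big(\varepsilon\overline h+(1-\varepsilon)r\big)\tau^2+\frac{1-\sqrt\varepsilon}2\,v+2(n-k)\psi(\tau). \tag{8}$$

To bound the last term, let $\varphi$ be the standard normal density. As $e^{-\tau^2/2}=k/n$,

$$\psi(\tau)=\int_0^\infty y^2\varphi(y+\tau)\,dy=\frac kn\int_0^\infty y^2e^{-\tau y}\varphi(y)\,dy .$$

Now $2(1-k/n)\le2\ln(n/k)=\tau^2$, and $x^2e^{-x}\le4e^{-2}$ for $x\ge0$. Hence

$$2(n-k)\psi(\tau)\le k\int_0^\infty(\tau y)^2e^{-\tau y}\varphi(y)\,dy\le2e^{-2}k. \tag{9}$$

Together, (8) and (9) give

$$D\le M, \tag{10}$$

so recovery succeeds with probability at least $1-M/m$. If $m\ge M+1$, then

$$1-\frac Mm\ge\frac1m>\frac1{2(\sqrt m+\sqrt{m-1})^2}=\frac12\big(\sqrt m-\sqrt{m-1}\big)^2\ge p_m .$$

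Since $1+2e^{-2}<7/5$, condition (6) implies $m\ge M+1$. ∎

## 4. A COUNTEREXAMPLE TO THE PRINTED BOUND

**Proposition 2.** *For every $\kappa<1$ and $\varepsilon\in(0,1]$, there are $\mathbf{x}^\star,\mathbf{w}$ with $r,v>0$, and an integer $m\ge M(\kappa)+1$, such that $\mathbf{x}^\star$ is not the unique solution of* (1) *for any matrix with $m$ rows.*

*Proof.* Let $n=10s$, and take

$$\mathbf{x}^\star=(\underbrace{1,\dots,1}_{s},0,\dots,0),\qquad \mathbf{w}=(0,\underbrace{2,\dots,2}_{s},0,\dots,0).$$

Then $\overline h=r=v=\xi=1$, so

$$M(\kappa)+1\le2\ln10+\kappa\big(s+\tfrac12\big)+\tfrac32 .$$

For large $s$, this is at most $m:=s-2$. Any matrix with at most $s-2$ rows annihilates a nonzero vector $\mathbf{u}$ supported on the $s-1$ coordinates $2,\dots,s$. Scale it so that $\|\mathbf{u}\|_\infty\le1$. On those coordinates $|1+u_i|+|1+u_i-2|=2$. Thus $\mathbf{x}^\star+\mathbf{u}$ is feasible and has the same objective value as $\mathbf{x}^\star$. ∎

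For instance, $n=1000$ and $s=100$ give $M(7/10)+1<77$. The printed bound then promises a positive success probability for all $m\ge77$, but that probability is zero for $m\le98$.

## 5. CONCLUSIONS

The bound of [5] is false with its printed coefficient $7/10$, and with any coefficient below $1$. It holds with every coefficient at least $1+2e^{-2}$, including the value $7/5$ inherited from [3]. We have not determined the best coefficient between $1$ and $1+2e^{-2}$. The proof consists of a planar area identity applied once per measurement, followed by a coordinatewise Gaussian integral.
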